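\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,microtype}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage{enumitem,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\ve}{\mathbf{e}}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{A Short Proof of the Tractability of Computational Arbitrage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Buying inference from several AI models can be cheaper than buying the same
success rate from any one of them. The main theorem of \citet{okati} states that,
under diminishing returns, the best split of a budget is tractable: the objective
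is concave, the KKT conditions characterize its optimum, and cyclic coordinate
ascent finds that optimum efficiently. Their proof draws on convex duality for
the second assertion and contains no convergence argument for the third. We give
a short, elementary proof of the whole theorem that invokes neither duality nor a
general convergence theorem. The KKT conditions are read off a single identity.
Convergence comes from comparing two areas under the curve $e^{-s}$. This shows
that with $N$ models, $T$ sweeps maximize the Lagrangian to within $4N/T$,
whatever the performance curves, the query distribution, the shadow price and the
starting point.
\end{abstract}

\section{Introduction}

When AI models differ in price and in the queries they can solve, an intermediary
can profit by combining them. This practice is called \emph{computational
arbitrage}~\citep{olmedo}. \citet{okati} show that the intermediary's allocation
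problem is NP-hard in general. Their main result, Theorem~2 of that paper, says
that it becomes tractable when the log-failure reduction of every model is concave
in spending.

A complete proof of this result has three tasks beyond checking concavity. First,
it must produce a multiplier for the budget constraint. \citet{okati} do so by
verifying Slater's condition and citing the KKT theorem for convex
programs~\citep{boyd}. Second, it must show that coordinate ascent converges
quickly. Here their proof only refers to pseudocode. The shortest way we know to
complete it from the literature is through the general analysis of \citet{hong}.
That analysis needs a Lipschitz gradient, which the hypotheses do not provide
(Example~\ref{ex:lip}), so the problem must first be reformulated, and the
resulting bound depends on the performance curves. Third, the proof must pass
from the Lagrangian back to a prescribed budget.

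In this note we carry out all three tasks directly. The tools are calculus, the
AM--GM inequality and the Cauchy--Schwarz inequality. Specifically:
\begin{itemize}[itemsep=3pt]
\item \textbf{Optimality without duality.} The multiplier is the largest marginal
utility, and one directional derivative yields all the KKT conditions. This
classical argument replaces both Slater's condition and the KKT theorem.
\item \textbf{Convergence by comparing areas.} After a sweep, the remaining gap is
at most the area of a horizontal strip under $e^{-s}$, and the strip is thin
unless the sweep made progress. This is the new step. It gives the bound $4N/T$
with no smoothness constant, diameter or reformulation. The order $1/T$ is best
possible for this algorithm (Example~\ref{ex:tight}).
\item \textbf{A prescribed budget.} Bisection on the price then solves the
budgeted problem to accuracy $2\varepsilon$ with
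$O(N^2\varepsilon^{-1}\log(2/\varepsilon))$ coordinate updates.
\end{itemize}

\section{The optimal arbitrage strategy}\label{sec:optimal}

We use the setting of \citet{okati}. Queries $x$ are drawn from a distribution
$D$, and $\E$ denotes expectation over $x$. Given $c\ge0$ dollars, model
$i\in[N]$ solves $x$ with probability $u_i(x;c)$, independently of the other
models. Its \emph{log-failure reduction} is
$\alpha_i(x;c)=-\log(1-u_i(x;c))\ge0$. For an allocation $\vc\in\R_{\ge0}^N$, the
total spend, the probability that all models fail on $x$, and the utility are
\[
|\vc|=\sum_i c_i,\qquad
\rho_{\vc}(x)=\exp\Bigl(-\sum_i\alpha_i(x;c_i)\Bigr),\qquad
U(\vc)=1-\E[\rho_{\vc}].
\]
Given a budget $C\geq0$, the goal is to maximize $U$ over
$\Delta=\{\vc\in\R_{\ge0}^N:|\vc|\le C\}$.

\begin{assumption}\label{ass}
Each function $\alpha_i(x;\cdot)$ is non-decreasing and concave on $\R_{\ge0}$.
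\end{assumption}

A point $\vc\in\Delta$ satisfies the \emph{KKT conditions} if, for some
$\lambda\ge0$,
\begin{equation}\label{eq:kkt}
\lambda(C-|\vc|)=0,\qquad
\partial_iU(\vc)=\E\bigl[\rho_{\vc}(x)\,\alpha_i'(x;c_i)\bigr]
\begin{cases}=\lambda,&c_i>0,\\ \le\lambda,&c_i=0.\end{cases}
\end{equation}
Derivatives at $0$ are one-sided.

The Lagrangian at a price $\lambda>0$ is $L_\lambda(\vc)=U(\vc)-\lambda|\vc|$. A
\emph{coordinate update} replaces $c_i$ by any maximizer of $L_\lambda$ over
$c_i\ge0$, with the other coordinates fixed. For continuous $U$ a maximizer exists
in $[0,1/\lambda]$, since $0\le U\le1$. A \emph{sweep} updates the coordinates
$1,\dots,N$ in turn. This is the inner loop of Algorithm~1 of \citet{okati}. As in
that paper, updates are exact and work is counted in updates.

The following is their Theorem~2, with the same hypotheses. Parts (c) and (d)
turn its word ``efficiently'' into explicit bounds.

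\begin{restatable}{theorem}{mainthm}\label{thm:main}
Let Assumption~\ref{ass} hold.
\begin{enumerate}[label=\textup{(\alph*)},itemsep=2pt]
\item $U$ is non-decreasing and jointly concave.
\end{enumerate}
Suppose also that $D$ has finite support and that each $\alpha_i(x;\cdot)$ is
differentiable.
\begin{enumerate}[label=\textup{(\alph*)},itemsep=2pt,start=2]
\item $U$ attains a maximum $U^*$ on $\Delta$. The maximizers are exactly the
points of $\Delta$ that satisfy \eqref{eq:kkt}.
\item For every $\lambda>0$ and every starting allocation, the allocation $\vc$
reached after $T\ge1$ sweeps satisfies $L_\lambda(\vc)\ge\sup L_\lambda-4N/T$.
\item For $C>0$ and $0<\varepsilon<1$, Algorithm~\ref{alg} returns a point of
$\Delta$ with utility at least $U^*-2\varepsilon$. It uses at most
$N\lceil4N/\varepsilon\rceil\bigl(1+\lceil\log_2(1/\varepsilon)\rceil\bigr)$
coordinate updates.
\end{enumerate}
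\end{restatable}

\begin{algorithm}[ht]
\caption{Meeting a prescribed budget}\label{alg}
\small
\begin{algorithmic}[1]
\Require $C>0$ and $0<\varepsilon<1$; $\textsc{Ascent}(\nu)$ is the result of
$\lceil4N/\varepsilon\rceil$ sweeps on $L_\nu$ from any start
\State $\lambda\gets\varepsilon/C$,\quad $\vc\gets\textsc{Ascent}(\lambda)$,\quad
$\mu\gets1/C$,\quad $\vz\gets\mathbf0$
\State \textbf{if} $|\vc|\le C$ \textbf{then return} $\vc$
\While{$\mu-\lambda>\varepsilon/C$}\Comment{invariant: $|\vz|\le C<|\vc|$}
\State $\nu\gets(\lambda+\mu)/2$,\quad $\vw\gets\textsc{Ascent}(\nu)$
\State \textbf{if} $|\vw|>C$ \textbf{then} $(\lambda,\vc)\gets(\nu,\vw)$
\textbf{else} $(\mu,\vz)\gets(\nu,\vw)$
\EndWhile
\State \Return the convex combination of $\vc$ and $\vz$ whose total spend is $C$
\end{algorithmic}
\end{algorithm}

The proof is in Appendix~\ref{app:proofs}. We describe its main idea and one
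consequence.

\paragraph{The remaining gap is an area.}
Each coordinate is optimal just after its own update, but later updates change the
failure probabilities and spoil this. A general analysis bounds the damage by the
change in the gradient times the distance to the optimum, which is how Lipschitz
constants and diameters enter. We use a feature of the problem instead: a model
that contributes a large log-failure reduction makes the failure probability
small. Lay the contributions end to end along an axis, and above each one draw a
rectangle whose height is the failure probability just after that model's update.
The rectangles fit under $e^{-s}$. As a result, a query adds to the gap at most
the area under this curve between the lowest and highest of the heights.

\paragraph{Every price gives a point near the frontier.}
Let $\vc$ be as in part (c). If $|\vz|\le|\vc|$, then
$U(\vz)-U(\vc)\le L_\lambda(\vz)-L_\lambda(\vc)\le4N/T$. So $\vc$ is within $4N/T$
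of the best utility available at its own spend. Since the start is arbitrary, this
covers the warm-started runs with which \citet{okati} trace the arbitrage
frontier.

\section{Further related work}

\textbf{Resource allocation.}
Our proof of part (a) is that of \citet{okati}, written multiplicatively. Equality
of marginal returns on a simplex is known as Gibbs's lemma~\citep{danskin}, and
the quantity we use to prove it is the gap of \citet{frank}. That a maximizer of
the Lagrangian is optimal for its own spend is due to \citet{everett}. Bisecting on
a price and mixing the two final solutions is also standard; see, for example,
\citet{jain}. We claim no novelty for these ingredients.

\textbf{Coordinate ascent.}
\citet{grippo} prove convergence, without a rate, for smooth pseudoconvex
objectives with compact level sets. \citet{beck} and \citet{hong} prove $O(1/T)$
rates for cyclic methods under Lipschitz gradients. The latter treat exact updates
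and are the closest precedent for part (c). We follow their three-step outline:
bound the progress, bound the remaining gap, and solve a recursion. To bring $U$
into their framework one can treat the values $\alpha_i(x;c_i)$ as extra
variables, but the bound then involves the range of those values, which
Assumption~\ref{ass} does not limit. Measuring progress by a divergence, as we do
with the Hellinger distance, is familiar from analyses of Sinkhorn's
algorithm~\citep{altschuler}.

\textbf{Optimal search.}
An objective of the same form, with linear exponents, arises in the search for a
moving target. \citet{brown} optimizes it one time period at a time, and
\citet{washburn} extracts upper bounds on the optimum from successive search
plans. Our bound on the remaining gap is in the same spirit. We are not aware of
an earlier appearance of the area comparison, or of a rate for this problem that
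depends on $N$ alone.

\section{Conclusion}
The tractability of computational arbitrage under diminishing returns has a short
proof from first principles, including its algorithmic assertion. The proof also
shows that the number of sweeps needed for a given accuracy is at most linear in
the number of models, however steep or similar their performance curves are. We
have not determined whether this linear dependence is necessary.

\appendix

\section{Additional examples}
Neither example is used in the proof.

\begin{example}[The gradient need not be Lipschitz]\label{ex:lip}
Take one query and one model, with $\alpha(0)=0$ and
$\alpha'(c)=\max\{1-\sqrt c,0\}$. All hypotheses of Theorem~\ref{thm:main} hold,
but $U'(c)=1-\sqrt c+O(c)$ as $c\to0$.
\end{example}

\begin{example}[The order $1/T$ cannot be improved]\label{ex:tight}
Fix $T$ and put $\eta=1/(2T)$. Take one query, $\alpha_1(c)=c$,
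$\alpha_2(c)=e^{\eta}c$ and $\lambda=1/e$, and start at $\mathbf0$. Updating the
first coordinate sets $c_1+e^\eta c_2=1$, and updating the second sets
$c_1+e^\eta c_2=1+\eta$. After $T$ sweeps, therefore, $c_1=1-(T-1)\eta>1/2$.
Switching to $(0,\,c_2+e^{-\eta}c_1)$ preserves $U$ and saves
$c_1(1-e^{-\eta})\ge\eta/4$ dollars. So $\sup L_\lambda-L_\lambda(\vc)\ge1/(8eT)$.
\end{example}

\section{Proofs}\label{app:proofs}

\mainthm*

\begin{proof}[Proof of (a)]
Monotonicity is inherited from the $\alpha_i$. For $0<\theta<1$, concavity of the
$\alpha_i$ and then AM--GM give
\begin{equation}\label{eq:amgm}
\rho_{\theta\vc+(1-\theta)\vz}\le\rho_{\vc}^{\theta}\rho_{\vz}^{1-\theta}
\le\theta\rho_{\vc}+(1-\theta)\rho_{\vz}.
\end{equation}
Take expectations.
\end{proof}

\begin{proof}[Proof of (b)]
$U$ is differentiable and $\Delta$ is compact, so a maximizer $\vc$ exists. Let
$\vg=\nabla U(\vc)\ge0$, and let $\lambda=g_j$ be its largest entry. Moving toward
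the vertex $C\ve_j$ of $\Delta$ cannot increase $U$, so
\[
0\ge\vg\cdot(C\ve_j-\vc)=\lambda(C-|\vc|)+\sum_i(\lambda-g_i)c_i .
\]
Every term on the right is nonnegative, hence zero, which gives \eqref{eq:kkt}.
Conversely, if $\vc\in\Delta$ satisfies \eqref{eq:kkt}, then concavity gives, for
all $\vz\ge0$,
\begin{equation}\label{eq:suff}
U(\vz)-U(\vc)\le\nabla U(\vc)\cdot(\vz-\vc)\le\lambda(|\vz|-|\vc|)
=\lambda(|\vz|-C).
\end{equation}
The right side is at most $0$ on $\Delta$.
\end{proof}

\begin{proof}[Proof of (c)]
Write $L=L_\lambda$. Consider one sweep, passing through the allocations
$\vc^0,\vc^1,\dots,\vc^N=\vc$, and put $\rho_i=\rho_{\vc^i}$. We suppress the
argument $x$.

\emph{Step 1: progress.}
The midpoint of $\vc^{i-1}$ and $\vc^i$ was available to the $i$th update. By the
first inequality in \eqref{eq:amgm},
\[
L(\vc^i)\ge L\Bigl(\frac{\vc^{i-1}+\vc^i}{2}\Bigr)
\ge\frac{L(\vc^{i-1})+L(\vc^i)}{2}
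+\E\Bigl[\frac{\rho_{i-1}+\rho_i}{2}-\sqrt{\rho_{i-1}\rho_i}\Bigr].
\]
Rearranging,
\begin{equation}\label{eq:gain}
L(\vc^i)-L(\vc^{i-1})\ge\E\bigl[(\sqrt{\rho_i}-\sqrt{\rho_{i-1}})^2\bigr].
\end{equation}

\emph{Step 2: the remaining gap.}
Let $\vz\ge0$ be any allocation. Put $a_i=\alpha_i(c_i)$, $b_i=\alpha_i(z_i)$ and
$B=\sum_ib_i$. The $i$th update chose the value $c_i$. Concavity of $\alpha_i$,
followed by the first-order condition for that update, gives
\[
\E[\rho_i(b_i-a_i)]\le\E[\rho_i\,\alpha_i'(c_i)]\,(z_i-c_i)\le\lambda(z_i-c_i).
\]
Since $L(\vz)-L(\vc)=\E[\rho_N-e^{-B}]-\lambda\sum_i(z_i-c_i)$, it follows that
\begin{equation}\label{eq:gap}
L(\vz)-L(\vc)\le
\E\Bigl[\Bigl(\rho_N+\sum_i\rho_ia_i\Bigr)-\Bigl(e^{-B}+\sum_i\rho_ib_i\Bigr)\Bigr].
\end{equation}

Fix a query, and let $m$ and $M$ be the least and greatest of
$\rho_1,\dots,\rho_N\in(0,1]$. Put $A_i=a_1+\dots+a_i$ and $A_0=0$. All
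log-failure reductions are nonnegative, so $\rho_i\le e^{-A_i}$, with equality for
$i=N$. Thus $\rho_i\le\min\{M,e^{-s}\}$ for $s\in[A_{i-1},A_i]$, and $e^{-s}\le M$
for $s\ge A_N$. The two brackets in \eqref{eq:gap} therefore satisfy
\begin{align*}
\rho_N+\sum_i\rho_ia_i
&=\sum_i\int_{A_{i-1}}^{A_i}\rho_i\,ds+\int_{A_N}^\infty e^{-s}\,ds
\le\int_0^\infty\min\{M,e^{-s}\}\,ds,\\
e^{-B}+\sum_i\rho_ib_i
&\ge\int_0^Bm\,ds+\int_B^\infty e^{-s}\,ds
\ge\int_0^\infty\min\{m,e^{-s}\}\,ds.
\end{align*}
Their difference is at most the area under $e^{-s}$ between the heights $m$ and
$M$, which is $\int_m^M\log(1/h)\,dh$. This area is at most $1$. Because
$\log(1/h)\le h^{-1/2}$, it is also at most $2(\sqrt M-\sqrt m)$. Hence
\begin{equation}\label{eq:area}
\sup L-L(\vc)\le
\min\Bigl\{1,\;2\sum_{i=2}^N\E\bigl|\sqrt{\rho_i}-\sqrt{\rho_{i-1}}\bigr|\Bigr\}.
\end{equation}

\emph{Step 3: the rate.}
Let $\delta_t$ be the value of $\sup L-L(\vc)$ after $t$ sweeps, and put
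$K=4(N-1)$. The sequence $\delta_t$ is non-increasing. By \eqref{eq:area},
Cauchy--Schwarz and \eqref{eq:gain},
\[
\delta_t\le1\quad\text{and}\quad\delta_t^2\le K(\delta_{t-1}-\delta_t)
\qquad(t\ge1).
\]
If $\delta_T=0$ we are done. Otherwise $K>0$, and for $2\le t\le T$ we have
$\delta_{t-1}\ge\delta_t(K+\delta_t)/K$, so
\[
\frac1{\delta_t}-\frac1{\delta_{t-1}}\ge\frac1{K+\delta_t}\ge\frac1{4N}.
\]
Summing and using $1/\delta_1\ge1$ gives $1/\delta_T\ge T/(4N)$.
\end{proof}

\begin{proof}[Proof of (d)]
By (c), comparing $\vw=\textsc{Ascent}(\nu)$ with a maximizer of $U$ on $\Delta$
gives
\begin{equation}\label{eq:price}
U(\vw)\ge U^*-\varepsilon+\nu(|\vw|-C).
\end{equation}
The pair $(\nu,\vw)=(1/C,\mathbf0)$ also satisfies \eqref{eq:price}, as $U^*\le1$.
If the algorithm returns in line~2, then \eqref{eq:price} with $\nu=\varepsilon/C$
is enough. Otherwise it stops after at most $\lceil\log_2(1/\varepsilon)\rceil$
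halvings and returns $\theta\vc+(1-\theta)\vz$, where
$d:=\theta(|\vc|-C)=(1-\theta)(C-|\vz|)\in[0,C]$. By concavity and
\eqref{eq:price} for $(\lambda,\vc)$ and $(\mu,\vz)$, this point has utility at
least $U^*-\varepsilon-(\mu-\lambda)d\ge U^*-2\varepsilon$. Each call to
\textsc{Ascent} makes $N\lceil4N/\varepsilon\rceil$ updates, which gives the
stated count.
\end{proof}

\paragraph{Exact optima in the limit.}
By continuity, every limit point of the outputs in (d) as $\varepsilon\to0$ is an
exact optimum. If an optimum $\vc^*$ has a multiplier $\lambda>0$, plain
coordinate ascent at that price has the same property. Indeed, $|\vc^*|=C$, and
$\vc^*$ maximizes $L_\lambda$ by \eqref{eq:suff}. The iterates lie in
$[0,1/\lambda]^N$ after one sweep, and by (c) each limit point $\vz$ also
maximizes $L_\lambda$. The midpoint computation of Step~1, applied to $\vz$ and
$\vc^*$, forces $\rho_{\vz}=\rho_{\vc^*}$ on the support of $D$. Hence
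$U(\vz)=U^*$, and then $L_\lambda(\vz)=L_\lambda(\vc^*)$ gives $|\vz|=C$.

\end{document}
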